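# Conditioning in Linear Non-Gaussian Causal Models: The Exact Range of Nonparametric Adjustment and the Choke Points That Survive It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable discovery combines non-Gaussian errors with tetrad constraints that hold given some covariates. The word "given" is then ambiguous, because least-squares adjustment and true conditioning no longer agree. We determine how far apart they can be. Fix the graph, the coefficients and the error variances, and vary only the shapes of the error distributions. We find the closure of the set of expected conditional covariance matrices that result, and show that its whole relative interior is attained. This gives sharp bounds on the instrumental moment under nonparametric adjustment. We then prove a trek separation theorem for true conditional covariances. It says which conditional choke points survive, and which errors must be non-Gaussian for the others to disappear.

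## 1 CONTRIBUTION

Let $\mathcal G$ be a directed acyclic graph (DAG) whose vertices, observed or hidden, satisfy

$$V=\Lambda V+e,\qquad\text{that is,}\qquad V=Me,\quad M=(I-\Lambda)^{-1}.$$

The errors $e_i$ are independent and centred, with variances $d_i\in(0,\infty)$. Write $D=\mathrm{diag}(d_i)$.

There are three covariances of $A$ and $B$ given a vertex set $\mathbf Z$. The *partial covariance* $\sigma_{ab.\mathbf z}$ is the covariance of their least-squares residuals. The *conditional covariance* is $\mathrm{Cov}(A,B\mid\mathbf Z=\mathbf z)$. Its average,

$$\bar\sigma_{ab|\mathbf z}=E\big[(A-E[A\mid\mathbf Z])(B-E[B\mid\mathbf Z])\big],$$

is what nonparametric adjustment estimates. With Gaussian errors the three coincide.

Silva and Shimizu (2015) search for instruments using rank constraints on the first quantity, while assuming that no error is Gaussian. We ask what happens in their model when one actually conditions.

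The constraints can fail. Let $Z=V_1+V_2+V_3+V_4+e_Z$. Here $V_1,V_3$ are fair signs $\pm1$, $V_2,V_4$ are fair signs $\pm3$, and $e_Z$ is uniform on $(-\frac12,\frac12)$. The partial covariances $-d_id_j/\mathrm{Var}(Z)$ between $\{V_1,V_2\}$ and $\{V_3,V_4\}$ form a matrix of rank one. But $Z$ reveals both $V_1+V_3$ and $V_2+V_4$. The averaged conditional covariances therefore form $\mathrm{diag}(-\frac12,-\frac92)$, of rank two.

We give two results. Theorem 2 finds the range of nonparametric adjustment over all error distributions with given variances. Theorem 4 gives a necessary and sufficient graphical condition for a rank constraint to survive conditioning.

Section 2 reviews earlier work, and Section 3 states the results. Section 4 discusses their limits, and Section 5 applies them to instruments. The longer proofs are in the Appendix.

## 2 BACKGROUND

Let $\beta$ be the coefficient of $X\to Y$, and let $W$ and $\mathbf Z$ be non-descendants of $X$ and $Y$. Suppose that $\mathbf Z$ d-separates $W$ from $Y$ once that edge is deleted. Then $W$ and $Y-\beta X$ have zero covariance given $\mathbf Z$ in all three senses. So $\beta$ is a ratio of covariances whenever the denominator is nonzero. Two such instruments satisfy the tetrad constraint

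$$\sigma_{w_1x.\mathbf z}\,\sigma_{w_2y.\mathbf z}=\sigma_{w_1y.\mathbf z}\,\sigma_{w_2x.\mathbf z}\tag{1}$$

and its two analogues.

The choice of adjustment thus leaves the estimand of a valid design unchanged. Discovery, however, has to compare valid designs with invalid ones. Invalid pairs can satisfy (1) because of a *conditional choke point*, a single vertex that, together with $\mathbf Z$, intercepts their connections to $\{X,Y\}$.

### 2.1 Previous Work

Sullivant et al. (2010) characterized the rank constraints of linear models by trek separation. Spirtes (2013) extended their criterion to some nonlinear and cyclic models, for unconditional covariances. Silva and Shimizu (2015, 2017) applied it to instruments through partial covariances, and nothing below contradicts that use. Xie et al. (2022) test a single instrument by an independence condition. Dai et al. (2025) study ranks in samples selected from a Gaussian population.

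Nonparametric residuals underlie partially linear estimation (Robinson, 1988; Chernozhukov et al., 2018) and the conditional independence test of Shah and Peters (2020). Arora (2026) tests whether linear and flexible controls give the same instrumental estimand. The expected conditional covariance matrix is known to lie below the partial one, with equality exactly when the regression is linear (Baba et al., 2004; Klebanov et al., 2021). We know of no description of the matrices attainable with independent errors, or of their rank constraints.

### 2.2 Directions

Every matrix between zero and the partial covariance could be produced, in a Gaussian model, by giving the analyst suitable extra measurements. Here there are no extra measurements. Each error is drawn independently, and a single variable $Z$ may be all that is conditioned on. The task is to make $\mathbf Z$ carry a prescribed amount of information about every linear combination of its causes at once.

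We borrow an idea from communication theory. A sum of aligned lattice signals reveals only certain combinations of them, while rationally independent signals can be separated (Nazer and Gastpar, 2011; Motahari et al., 2014). The sensitivity of conditioning to the fine structure of a distribution is also known (Wu and Verdú, 2012; Shah and Peters, 2020). Our construction controls this effect precisely enough to produce any admissible matrix.

## 3 THEORY

### 3.1 Preliminaries

A *trek* from $a$ to $b$ is a pair of directed paths with a common source, the first ending at $a$ and the second at $b$. Paths of length zero are allowed. The pair $(\mathbf C_A;\mathbf C_B)$ *t-separates* $\mathbf A$ from $\mathbf B$ if every trek between them meets $\mathbf C_A$ on its first path or $\mathbf C_B$ on its second. Let $t_{\mathcal G}(\mathbf A,\mathbf B)$ be the least value of $|\mathbf C_A|+|\mathbf C_B|$ over such pairs.

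**Theorem 1 (Sullivant et al., 2010).** *For vertex sets $\mathbf A,\mathbf B$, not necessarily disjoint, the largest rank of $\mathrm{Cov}(\mathbf A,\mathbf B)$ over linear models on $\mathcal G$ is $t_{\mathcal G}(\mathbf A,\mathbf B)$.*

Say that $i\notin\mathbf Z$ *feeds* $j\in\mathbf Z$ if some directed path from $i$ to $j$ meets $\mathbf Z$ only at $j$. Let $\tau_{ji}$ be the sum, over these paths, of the products of their coefficients. Feeding generates an equivalence relation on the ancestors of $\mathbf Z$, including $\mathbf Z$ itself. Call its classes *blocks*, and call the other vertices *free*. Put

$$\eta_j(e)=e_j+\sum_{i\notin\mathbf Z}\tau_{ji}e_i,\qquad j\in\mathbf Z.$$

Substitution in the structural equations shows that $V_j-\eta_j$ is a linear combination of earlier members of $\mathbf Z$. Adjusting for $\mathbf Z$, in any sense, is therefore the same as adjusting for $\eta$.

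Each $\eta_j$ involves only one block. So $K=\ker\eta$ is the direct sum of the free coordinates and one subspace $K_b$ for each block $b$. If the columns of $F$ are a basis of $K$, the partial covariance matrix of the errors is

$$L=F(F^TD^{-1}F)^{-1}F^T.\tag{2}$$

Indeed, after whitening, the residual vector is the orthogonal projection of the errors onto the kernel. The matrix $L$ is block diagonal with range $K$, and $LD^{-1}w=w$ for $w\in K$. Define

$$\Omega(\mathbf z)=\mathrm{Cov}(e\mid\mathbf Z=\mathbf z),\qquad \bar\Omega=E\,\Omega(\mathbf Z).$$

The three covariance matrices of $V$ are $MLM^T$, $M\Omega(\mathbf z)M^T$ and $M\bar\Omega M^T$.

### 3.2 The Role of Non-Gaussianity

Let $\mathcal I$ be the set of symmetric matrices $\Omega$ such that:

1. $\Omega_{ij}=0$ for distinct $i,j$ that do not share a block;
2. $\Omega_{ii}=d_i$ for free $i$;
3. $0\preceq\Omega\preceq L$ in the positive semidefinite order.

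Our main result is that independence of the errors imposes nothing more.

**Theorem 2 (Range of Nonparametric Adjustment).** *Fix $\mathcal G$, $\mathbf Z$, $D$ and $\Lambda$, with $\tau_{ji}\ne0$ whenever $i$ feeds $j$. Consider independent errors with variances $D$.*

*(i) Always $\bar\Omega\in\mathcal I$.*

*(ii) Every matrix in the relative interior of $\mathcal I$ equals $\bar\Omega$ for some non-Gaussian errors. These can be taken arbitrarily close to Gaussian in Kolmogorov distance.*

*(iii) Errors with smooth, positive densities attain a dense subset of $\mathcal I$.*

The assumption on $\Lambda$ holds almost everywhere. All the models in the theorem have the same causal effects and the same covariance matrix, hidden variables included.

For a linear combination $A$ of the variables, expand its least-squares residual in the errors. Write it as $r_A^0+\sum_b r_A^b$, where $r_A^0$ collects the free errors and $r_A^b$ those of block $b$.

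**Corollary 3 (Sharp Bounds).** *In the setting of Theorem 2, the infimum and supremum of $\bar\sigma_{ab|\mathbf z}$ are*

$$\mathrm{Cov}(r_A^0,r_B^0)+\frac12\sum_b\Big[\mathrm{Cov}(r_A^b,r_B^b)\mp\mathrm{sd}(r_A^b)\,\mathrm{sd}(r_B^b)\Big].$$

*Every value strictly between them is attained.*

***Proof of Corollary 3.*** Write $A=\alpha^Te$ and $B=\gamma^Te$. The blocks of $\Omega\in\mathcal I$ vary independently over the matrices $L_b^{1/2}TL_b^{1/2}$ with $0\preceq T\preceq I$. Put $x=L_b^{1/2}\alpha_b$ and $y=L_b^{1/2}\gamma_b$. Their Gram matrix is the covariance matrix of $(r_A^b,r_B^b)$.

Block $b$ contributes $\mathrm{tr}\,[T(xy^T+yx^T)/2]$. Its extremes are the sums of the negative and of the positive eigenvalues of $(xy^T+yx^T)/2$, namely $(x^Ty\mp\|x\|\|y\|)/2$. Finally, a linear function maps the relative interior of $\mathcal I$ onto the relative interior of its image. $\Box$

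In particular, $\bar\sigma_{ab|\mathbf z}=\sigma_{ab.\mathbf z}$ for all error shapes if and only if no block contributes to both residuals.

### 3.3 Characterization of the Surviving Choke Points

Let $\mathbf N$ be the set of vertices whose errors are allowed to be non-Gaussian. Form $\mathcal G^+$ by giving each pair of distinct vertices of $\mathbf N$ that share a block a new hidden common parent. For $\mathbf A,\mathbf B$ disjoint from $\mathbf Z$, put

$$\rho=t_{\mathcal G^+}(\mathbf A\cup\mathbf Z,\ \mathbf B\cup\mathbf Z)-|\mathbf Z|.$$

**Theorem 4 (Trek Separation under Conditioning).** *Suppose that the errors outside $\mathbf N$ are Gaussian.*

*(i) The matrix $E\,\mathrm{Cov}(\mathbf A,\mathbf B\mid\mathbf Z)$ has rank at most $\rho$. So does $\mathrm{Cov}(\mathbf A,\mathbf B\mid\mathbf Z=\mathbf z)$, for almost every $\mathbf z$.*

*(ii) Let each error in $\mathbf N$ be a mixture of two Gaussians with a common variance. For Lebesgue-almost every choice of coefficients, variances, mixture separations and mixture weights, both ranks equal $\rho$, the second for almost every $\mathbf z$.*

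For rank constraints, then, conditioning acts as linear adjustment plus confounding among the non-Gaussian errors of each block. Taking $\mathbf N=\emptyset$ recovers the criterion for partial covariances.

When every error may be non-Gaussian, the criterion simplifies. Form $\mathcal G^{\mathbf Z}$ by deleting $\mathbf Z$ and joining every two remaining vertices of each block, following a topological order of $\mathcal G$.

**Corollary 5.** *If $\mathbf N$ contains all vertices, then $\rho=t_{\mathcal G^{\mathbf Z}}(\mathbf A,\mathbf B)$. In particular, the conditional analogues of (1) hold in all models on $\mathcal G$ if and only if $t_{\mathcal G^{\mathbf Z}}(\{W_1,W_2\},\{X,Y\})\le1$.*

Silva and Shimizu needed conditional choke points because DAG models are not closed under conditioning (Richardson and Spirtes, 2002). By Corollary 5, the tetrad constraints that survive true conditioning all come from ordinary choke points in another DAG.

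## 4 CHALLENGES AND A BOUND FOR REGULAR ERRORS

Two limitations should be kept in mind. First, the distributions built for Theorem 2 have very fine structure, which a regression method would need a very large sample to detect. Some irregularity is necessary to reach the whole range. If each $e_i$ has an absolutely continuous density $f_i$ with Fisher information at most $\kappa/d_i$, the Bayesian Cramér–Rao argument (Van Trees, 1968) gives

$$L/\kappa\preceq\bar\Omega\preceq L.$$

To see this, take $w\in K$. The score $u=-\sum_iw_i(f_i'/f_i)(e_i)$ satisfies $E[u\mid\mathbf Z]=0$, $E[eu]=w$ and $\mathrm{Var}(u)\le\kappa w^TD^{-1}w$. Apply Cauchy–Schwarz to $u$ and $\alpha^T(e-E[e\mid\mathbf Z])$, with $w=L\alpha$. For Laplace errors, $\kappa=2$. The failure of rank constraints needs no fine structure, as Theorem 4(ii) shows.

Second, non-Gaussianity alone does not force equality in Theorem 4. If the four causes in Section 1 are identically distributed, exchangeability preserves the tetrad. We have not determined whether equality holds, for almost all coefficients, under every fixed choice of smooth non-Gaussian densities.

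## 5 EXAMPLES

**Adjusting for a collider.** With unit error variances and hidden $H,H_0$, let

$$Z=W+H+e_Z,\qquad X=W+H_0+e_X,\qquad Y=\beta X+H+H_0+e_Y.$$

The instrument $W$ is valid until one adjusts for $Z$. Linear adjustment gives $\sigma_{wh.z}=-1/3$, first-stage covariance $2/3$, and the estimand $\beta-1/2$.

By Corollary 3, $\bar\sigma_{wh|z}$ takes every value in $(-1/2,1/6)$, so even the sign of the collider bias can change. In the coordinates $(W,H)$ on $K_b$, the inverse of $L_b$ is $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Apply Theorem 2 to $v(1,t)^T(1,t)+\mathrm{diag}(0,\epsilon)$, with $\epsilon>0$ small. The nonparametric estimand can then be $\beta+t$ for **any** real $t$, with any first-stage covariance

$$0<v<\frac1{2(1+t+t^2)}.$$

**Choke points created by linear adjustment.** Take $W_1,W_2\to U\to X\to Y$ and $X\leftarrow H_0\to Y$. For $k=1,\dots,m$, add $U\to Z_k\leftarrow H_k\to Y$. The vertices $U$ and $H_k$ are hidden. The empty set is the only valid conditioning set among the $Z_k$.

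For every $\mathbf Z\subseteq\{Z_1,\dots,Z_m\}$, the pair $(\mathbf Z;\{U\})$ t-separates $\{W_1,W_2\}\cup\mathbf Z$ from $\{X,Y\}\cup\mathbf Z$. So all $2^m$ conditioning sets satisfy (1). They can all give different answers. Put coefficient $2^k$ on $H_k\to Y$, and set the other parameters except $\beta$ to one. For $Z_k\in\mathbf Z$, symmetry between $H_k$ and $e_{Z_k}$ gives $\sigma_{w_ih_k.\mathbf z}=-\sigma_{w_iu.\mathbf z}/2$. The estimand is therefore $\beta-\sum_{Z_k\in\mathbf Z}2^{k-1}$.

If $Z_k\in\mathbf Z$, then $W_1,W_2,U,H_k$ share a block. With $W_1,W_2$ ordered first, $\mathcal G^{\mathbf Z}$ contains the disjoint treks $W_1\to U\to X$ and $W_2\to H_k\to Y$, so $\rho=2$. For almost all mixture models on this graph, the conditional tetrad holds only for the valid set.

Theorem 4 also identifies the errors responsible. For $\mathbf Z=\{Z_1\}$, the separator $(\mathbf Z;\{U\})$ still works in $\mathcal G^+$ if $\mathbf N$ misses $\{W_1,W_2\}$ or misses $\{H_1,Z_1\}$. If $\mathbf N$ meets both sets, then $\rho=2$.

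## 6 CONCLUSION

In a linear non-Gaussian model, replacing least squares by nonparametric regression changes the bias of an invalid instrument and the hypothesis checked by a tetrad test. We have found the sharp range of the first change and a graphical description of the second. Some conditional choke points disappear. Those present in $\mathcal G^{\mathbf Z}$ remain, so conditioning does not by itself certify an instrument. The exact range under a bound on Fisher information is open.

## APPENDIX: Supplementary Material

***Proof of Theorem 2.*** Each $\eta_j$ depends on one block. Hence the blocks remain independent given $\eta$, and the free errors are unaffected by conditioning. Also, the conditional mean of any $\alpha^Te$ predicts it at least as well as its linear projection does. This proves (i).

For (ii), let $\mathcal R$ be the set of matrices $\bar\Omega$ produced by errors with countable supports and variances $D$. Steps 1–4 show that $\mathcal R$ is dense in $\mathcal I$, and Step 5 shows that it is convex.

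Blocks can be treated separately. Free vertices and blocks with $K_b=0$ may have any discrete errors. So fix a block with vertices $1,\dots,m$ and $k=\dim K_b\ge1$. Rescale its errors to unit variance, which makes $L_b$ the orthogonal projector onto $K_b$.

*Step 1: a diagonal matrix that maps $K_b$ into itself is scalar.* Fix $i\in b\setminus\mathbf Z$. The vectors of $K_b$ that vanish on the rest of $b\setminus\mathbf Z$ form a line. Its support consists of $i$ and the vertices that $i$ feeds, since the corresponding $\tau_{ji}$ are nonzero. A diagonal matrix preserving $K_b$ preserves this line, so it is constant on that support. These supports connect the block.

*Step 2: a lattice.* Choose a basis $u_1,\dots,u_k$ of $K_b$ such that, for integer diagonal matrices $T_1,\dots,T_k$,

$$\sum_aT_au_a\in K_b\quad\Longrightarrow\quad\text{every }T_a\text{ is scalar}.\tag{3}$$

Almost every basis works. By Step 1, each tuple containing a non-scalar matrix excludes only a proper subspace of $K_b^k$, and there are countably many tuples.

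Let $\Gamma$ be the lattice generated by $\delta u_1,\dots,\delta u_k$, where $\delta>0$. To a tuple $x=(x^1,\dots,x^m)\in\Gamma^m$ associate

$$e(x)=(x^1_1,x^2_2,\dots,x^m_m).$$

If $x^i-y^i=\delta\sum_an_{ia}u_a$, then $e(x)-e(y)=\delta\sum_aT_au_a$, with $T_a=\mathrm{diag}(n_{1a},\dots,n_{ma})$. By (3),

$$\eta(e(x))=\eta(e(y))\iff x^i-y^i\text{ is the same vector }s\in\Gamma\text{ for all }i.\tag{4}$$

In that case $e(x)-e(y)=s$.

*Step 3: the distributions.* Take a target $\Omega$ with $0\prec\Omega\prec I$ as an operator on $K_b$. Write $\Omega^{-1}=I+J$, with $J$ positive definite on $K_b$. Define positive definite forms on $K_b$ by

$$q_i(s)=s_i^2+\frac{s^TJs}{m},\qquad\text{so that}\qquad\sum_iq_i(s)=s^T\Omega^{-1}s.$$

Draw the $x^i\in\Gamma$ independently, with probabilities proportional to $\exp(-q_i(x^i)/2)$. The coordinates of $e(x)$ are then independent and centred.

Fix a value of $\eta$ and a tuple $y$ producing it. By (4), conditionally on that value, $e=e(y)+s$, where $s\in\Gamma$ has probability proportional to

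$$\exp\Big(-\frac12\sum_iq_i(y^i+s)\Big)\ \propto\ \exp\Big(-\frac12(s-\mu)^T\Omega^{-1}(s-\mu)\Big)$$

for some $\mu\in K_b$ depending on $y$. The moments of $s-\mu$ are ratios of Riemann sums, over the shifted lattice $\Gamma-\mu$, of fixed Schwartz functions. These sums converge as $\delta\to0$, uniformly in the shift. Hence the conditional covariance tends to $\Omega$, uniformly in $\eta$.

Likewise, $\mathrm{Var}(e_i)$ tends to the variance of $s_i$ under the Gaussian density proportional to $\exp(-q_i/2)$. That variance is $\max_{s\ne0}s_i^2/q_i(s)<1$.

*Step 4: restoring the variances.* Fix a small $\delta$. Add to each $e_i$ an independent symmetric variable $c_i\xi_i$, where $c_i>1$ and $\xi_i\in\{-1,0,1\}$. Choose its probabilities to make the total variance one.

For $\xi\ne\xi'$, the linear map $c\mapsto\eta\big((c_i(\xi_i-\xi_i'))_i\big)$ is nonzero, because every error in the block appears in $\eta$. For almost every $c$, its value avoids the countable set of differences between possible values of $\eta(e)$. The new observation then determines both $\xi$ and $\eta(e)$, so the conditional covariance is unchanged. Thus $\mathcal R$ is dense in $\mathcal I$.

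*Step 5: convexity.* Let the error vectors $e',e''$ produce $\Omega',\Omega''\in\mathcal R$, and let $0<\theta<1$. Using independent copies, put

$$e=\sum_{a=1}^2\alpha_ae'^{(a)}+\sum_{a=1}^2\gamma_ae''^{(a)},\qquad\|\alpha\|^2=\theta,\quad\|\gamma\|^2=1-\theta.$$

Its coordinates are independent and have variances $D$. A nontrivial linear equation in $(\alpha,\gamma)$ cuts out a null subset of this product of circles. The supports are countable, so for almost every $(\alpha,\gamma)$ the value of $\eta(e)$ determines $\eta$ of all four copies. The copies are then conditionally independent, and $\bar\Omega=\theta\Omega'+(1-\theta)\Omega''$.

So $\mathcal R$ is convex. A convex set contains the relative interior of its closure, which gives exact attainment.

The same argument shows that replacing $e$ by $\sum_{a=1}^n\alpha_ae^{(a)}$ preserves $\bar\Omega$ for almost every unit vector $\alpha$. Taking $\max_a|\alpha_a|\to0$ and applying the central limit theorem completes (ii).

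For (iii), replace $e$ by $(e+\epsilon g)/\sqrt{1+\epsilon^2}$, with $g\sim N(0,D)$ independent of $e$. The new errors have variances $D$ and smooth, positive densities. Write $\eta=\eta(e)$, $\eta^\epsilon=\eta+\epsilon\eta(g)$ and $h(\eta)=E[e\mid\eta]$. Then

$$E\,\mathrm{Cov}(e\mid\eta^\epsilon)=\bar\Omega+E\,\mathrm{Cov}(h(\eta)\mid\eta^\epsilon).$$

The last term tends to zero: approximate $h$ in mean square by a bounded continuous function, and evaluate that function at $\eta^\epsilon$. The new errors also converge to $e$ in mean square. So their expected conditional covariance tends to $\bar\Omega$. $\Box$

Theorem 4 needs three lemmas. Let $\mathcal S$ be the space of symmetric matrices supported on $\mathbf N\times\mathbf N$ whose off-diagonal entries vanish unless the two indices share a block.

**Lemma 6.** *If the errors outside $\mathbf N$ are Gaussian, then $\bar\Omega$ and almost every $\Omega(\mathbf z)$ lie in the affine space $\mathcal A=\{L+LSL:S\in\mathcal S\}$.*

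***Proof of Lemma 6.*** The matrix $\Delta=\Omega(\mathbf z)-L$ is block diagonal and vanishes on the free coordinates. Its block $\Delta_b$ has range in $K_b$.

Let $K_b^0=\{w\in K_b:w_{\mathbf N}=0\}$. For nonzero $w\in K_b^0$, the variable $T=w^TD^{-1}e$ involves only Gaussian errors, and $\mathrm{Cov}(e,T)=w$. So $e'=e-wT/\mathrm{Var}(T)$ is independent of $T$. As $\eta(e)=\eta(e')$, we get $\mathrm{Cov}(e,T\mid\mathbf Z)=w$. Hence $\Delta D^{-1}w=0$.

Thus the range of $\Delta_b$ is orthogonal to $K_b^0$ in the inner product given by $D^{-1}$. The column $L_{\cdot i}$ represents the functional $w\mapsto w_i$ on $K$ in this inner product. So the columns with $i\in\mathbf N\cap b$ span the orthogonal complement of $K_b^0$ in $K_b$. Since $\Delta$ is symmetric, it equals $LSL$ for some $S\in\mathcal S$. Averaging preserves $\mathcal A$. $\Box$

**Lemma 7.** *The largest rank of $[M(L+LSL)M^T]_{\mathbf A\mathbf B}$, over $\Lambda$, $D$ and $S\in\mathcal S$, is $\rho$.*

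***Proof of Lemma 7.*** A model on $\mathcal G^+$ amounts to a model on $\mathcal G$ whose error covariance $\Psi$ lies in the space $\{\text{diagonal matrices}\}+\mathcal S$. All strictly diagonally dominant matrices in this space with positive diagonal occur, and they form an open set. The partial covariance of the errors is

$$\Phi(\Psi)=F(F^T\Psi^{-1}F)^{-1}F^T.$$

By Theorem 1 and the Schur complement rank formula, the largest rank of $[M\Phi(\Psi)M^T]_{\mathbf A\mathbf B}$ is $\rho$. Minors are rational in $\Psi$, so this holds over any nonempty open set of positive definite matrices in that space.

The space is closed under inversion. Put $\Psi^{-1}=D^{-1}-P$, with $P\in\mathcal S$ small. The Neumann series gives

$$\Phi(\Psi)=L+LSL,\qquad S=P+PLP+\cdots=P(I-LP)^{-1}\in\mathcal S.$$

The map $P\mapsto S$ is a bijection between neighbourhoods of zero in $\mathcal S$, with inverse $P=S(I+LS)^{-1}$. Therefore a minor vanishes identically on one family if and only if it does on the other. $\Box$

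**Lemma 8.** *If distinct vertices $i,j$ share a block, then $L_{ij}$ is a nonzero rational function of $(\Lambda,D)$.*

***Proof of Lemma 8.*** Suppose first that $i$ feeds $j$ through a path with $n$ vertices. Set the coefficients on that path to one, set all others to zero, and take $D=I$. Then $L_{ij}=-1/n$.

Differentiating (2) gives $\partial L_{ij}/\partial(d_k^{-1})=-L_{ik}L_{kj}$. So the symmetric relation $L_{ij}\not\equiv0$ is transitive, and it holds throughout each block. $\Box$

***Proof of Theorem 4.*** Part (i) follows from Lemmas 6 and 7.

For (ii), assume $\rho>0$. Now let $D$ denote the variances of the Gaussian components, and define $L$ by (2). Up to centring, the errors are $e=g+Dt$, where $g\sim N(0,D)$. Here $t_i=0$ outside $\mathbf N$, and $t_i=s_i\xi_i$ in $\mathbf N$, with independent Bernoulli variables $\xi_i$ of odds $o_i$.

*Reduction to the mixture labels.* Let $E_0$ denote expectation when $t=0$. Put $\hat e=E_0[e\mid\mathbf Z]$, a linear function of $\mathbf Z$ that is $N(0,D-L)$ under $E_0$. Fixing $t$ tilts the density of $e$ by $\exp(t^Te-t^TDt/2)$. Consequently $e\mid(\mathbf Z,t)\sim N(\hat e+Lt,L)$, and the likelihood ratio of $\mathbf Z$ is

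$$R_\xi=\exp\big(t^T\hat e-t^T(D-L)t/2\big).$$

It follows that

$$\Omega(\mathbf z)=L+LS(\mathbf z)L,\qquad S(\mathbf z)=\mathrm{Cov}(t\mid\mathbf Z=\mathbf z)\in\mathcal S.$$

Write $\bar S=E\,S(\mathbf Z)$. By Lemmas 7 and 8, for almost every $(\Lambda,D)$ some $\rho\times\rho$ minor is a nonzero polynomial $Q$ on $\mathcal S$, and $L_{ij}\ne0$ for distinct $i,j$ in a block. Fix such $(\Lambda,D)$. We must show that $Q(S(\mathbf z))$ and $Q(\bar S)$ are nonzero almost everywhere.

*Small mixture weights.* Put $o_i=\epsilon w_i$ and $\ell_i=\exp(s_i\hat e_i-(d_i-L_{ii})s_i^2/2)$. The conditional law of $\xi$ is proportional to

$$\prod_i(\epsilon w_i\ell_i)^{\xi_i}\prod_{i<j}\exp(L_{ij}s_is_j\xi_i\xi_j).$$

Hence, for $i\ne j$,

$$S_{ii}(\mathbf z)=\epsilon w_i\ell_is_i^2+O(\epsilon^2),\qquad S_{ij}(\mathbf z)=\epsilon^2w_i\ell_iw_j\ell_js_is_j\big(\exp(L_{ij}s_is_j)-1\big)+O(\epsilon^3).\tag{5}$$

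For the average, let $f=\sum_\xi P(\xi)R_\xi$ and $n_i=\sum_\xi\xi_iP(\xi)R_\xi$. Then

$$\bar S_{ij}=E[t_it_j]-s_is_jE_0[n_in_j/f].\tag{6}$$

As $\epsilon\to0$, we have $f\to1$ and $n_i/\epsilon\to w_i\ell_i$. Since $f\ge P(\xi=0)$, the ratio $n_in_j/(\epsilon^2f)$ is dominated by a constant times the integrable function $(\sum_\xi R_\xi)^2$. Also $E_0[\ell_i\ell_j]=\exp(s_is_j(D-L)_{ij})$. So, for $i\ne j$,

$$\bar S_{ii}=\epsilon w_is_i^2+O(\epsilon^2),\qquad \bar S_{ij}=\epsilon^2w_iw_js_is_j\big(1-\exp(-L_{ij}s_is_j)\big)+o(\epsilon^2).\tag{7}$$

*The leading terms satisfy no polynomial relation.* Give diagonal entries weight one and off-diagonal entries weight two. Let $Q_0$ be the nonzero part of $Q$ of lowest weight $\nu$. In (5), absorb the positive factor $\ell_i$ into $w_i$. Both (5) and (7) then give $Q=\epsilon^\nu(Q_0(S^0)+o(1))$, where

$$S^0_{ii}=w_is_i^2,\qquad S^0_{ij}=\pm w_iw_js_is_j(x_{ij}-1),\qquad x_{ij}=\exp(\pm L_{ij}s_is_j).$$

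Here $i<j$ ranges over pairs in $\mathbf N$ that share a block.

Treat the $x_{ij}$ first as independent variables. At $s=(1,\dots,1)$ the matrices $S^0$ cover an open subset of $\mathcal S$, so $Q_0(S^0)$ is a nonzero polynomial in $(w,s,x)$. Substituting for $x$ gives a finite sum

$$\sum_kp_k(w,s)\exp\Big(\pm\sum_{i<j}k_{ij}L_{ij}s_is_j\Big)$$

with nonzero polynomials $p_k$. The exponents are distinct quadratic forms, because $L_{ij}\ne0$.

Choose $(w,s)$, with $w>0$, where no $p_k$ vanishes and the exponents take distinct values. Along $(w,\theta s)$, the term with the largest exponent dominates as $\theta\to\infty$. So the sum is a nonzero analytic function. For almost every $s$, there are therefore positive odds at which $Q\ne0$, in each of the two cases.

*From one point to almost every point.* The matrix $S(\mathbf z)$ is analytic in $(o,s,\mathbf z)$, which settles the conditional case.

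For fixed $s$, expression (6) is analytic in $o$. Indeed, in a small complex neighbourhood of any positive $o$, all $P(\xi)$ have real part at least some $c>0$. There $|f|\ge c$, so the integrand is holomorphic and is dominated by a constant times $(\sum_\xi R_\xi)^2$. Thus, for almost every $s$, $Q(\bar S)\ne0$ for almost every $o$. Fubini's theorem completes the proof. $\Box$

***Proof of Corollary 5.*** When $\mathbf N$ contains all vertices, $\mathcal A$ consists of all block diagonal symmetric matrices with range in $K$, each free vertex counting as its own block. Its members that are positive definite on $K$ form an open subset, so they suffice in Lemma 7.

For $w\in K$, the vector $Mw$ vanishes on $\mathbf Z$. Every parent of a vertex of $b\setminus\mathbf Z$ lies in $b\cup\mathbf Z$. Hence $(Mw)_{b\setminus\mathbf Z}$ depends only on $w_b$, and this map is an isomorphism from $K_b$ onto $\mathbb R^{b\setminus\mathbf Z}$.

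The matrices $M\Omega M^T$ are therefore the covariances of systems in which the vectors $V_{b\setminus\mathbf Z}$ are independent, with arbitrary positive definite covariances, while the free vertices follow their equations with $\mathbf Z$ deleted. A complete DAG represents every positive definite covariance. So these are exactly the covariance matrices of linear models on $\mathcal G^{\mathbf Z}$, and Theorem 1 applies. $\Box$

**Remarks:** Beyond identifying $\rho$, the proof of Theorem 4 uses only that minors are polynomials. It therefore shows that the conditional covariance matrices, and their averages, satisfy exactly the polynomial identities of the partial covariance matrices of $\mathcal G^+$, whether or not these are rank constraints.
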